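\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\vt}{{\bm{\theta}}}
\newcommand{\vg}{{\mathbf{g}}}
\newcommand{\vm}{{\mathbf{m}}}
\newcommand{\sA}{{\mathbb{A}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{One Potential Suffices: A Short Convergence Proof for\\ Angle-Calibrated Moment Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Angle-Calibrated Moment method (ACMo) of Huang et al.\ is a momentum method whose coefficient is computed from the current stochastic gradient. Its convergence theorem bounds the expected squared gradient norm by $O(\log T/\sqrt T)$ on smooth nonconvex objectives. The original proof uses an extrapolated sequence of iterates and ten auxiliary statements. We give a self-contained proof of less than a page. We observe that the cap which ACMo places on the growth of its coefficient makes a suitable effective step size non-increasing on every sample path. A single potential inequality then gives the theorem, for a wider range of hyper-parameters. Two separate complements treat arbitrary step sizes below the prescribed ceiling, and show that the cap must refer to the coefficient actually used, as it does in the original proof.
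\end{abstract}

\section{Introduction}
\label{sec:intro}
Stochastic gradient descent (SGD) has a very short nonconvex analysis: apply smoothness to one step, take expectations, and sum. Momentum adds the previous direction to each step, and this direction need not be one of descent. When the momentum coefficient is fixed in advance, several standard arguments remove the extra term.

ACMo~\cite{huang} chooses its coefficient after seeing the current mini-batch. The coefficient is therefore random, is correlated with both the new gradient and the old direction, and may increase. Huang et al.\ show that a cap on its growth restores the usual rate $O(\log T/\sqrt T)$ \cite[Theorem~4.1]{huang}. They construct an extrapolated sequence, split its descent inequality into three levels of error terms, and control these through seven lemmas and three corollaries. This raises a question: \emph{can ACMo be analyzed like SGD, by summing one inequality along its own iterates?}

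We show that it can. The contributions of this paper are as follows.
\begin{itemize}
\item We identify an effective step size of ACMo that never increases, although the momentum coefficient may. This follows from the concavity of the square root.
\item We deduce the convergence theorem from one potential inequality. The conditions $\beta_t\le 1/50$ and $\alpha_0\le 3/(4L+1240)$ of~\cite{huang} relax to $\beta_t\le 1/6$ and $\alpha_0\le 1/L$. The entire proof consists of Lemma~\ref{lem:bounds} and Appendix~\ref{app:main}.
\item We settle two points where the printed statement in~\cite{huang} is looser than its proof, namely the step size schedule and the argument of the cap. The main proof uses neither result.
\end{itemize}

\textbf{Notations.}
The objective is $f=\frac1n\sum_{i=1}^n f_i$ on $\R^d$, and $f_{\sA}=\frac1{|\sA|}\sum_{i\in\sA}f_i$ is the loss of a mini-batch $\sA$. Norms and inner products are Euclidean, and $\log$ is the natural logarithm. We write $\E_t$ for expectation conditional on everything that precedes the draw of $\sA_t$. For an initial point $\vt_1$, step sizes $\alpha_t$ and a horizon $T\ge2$, we put
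\[
\Delta=f(\vt_1)-\inf f,\qquad S_T=\sum_{t=1}^{T-1}\alpha_t .
\]
Statement numbers in~\cite{huang} refer to the arXiv version.

\section{Related Work}
\label{sec:related}
We know of no proof of the ACMo theorem besides the original one. Here we review the nearest techniques and say which of them we borrow.

\textbf{Extrapolated Iterates.}
With a constant step size and a constant coefficient $\beta$, the points $\vt_t+\frac{\beta}{1-\beta}(\vt_t-\vt_{t-1})$ obey a recursion without momentum~\cite{ghadimi}. This device underlies analyses of SGD-momentum~\cite{liu} and of Adam-type methods~\cite{chen,zhou}. Huang et al.\ adapt it to random coefficients, and most of their proof bounds the resulting errors. We do not use it. We do keep their elementary bounds on the moment and its coefficient \cite[Lemmas~A.1 and~A.4]{huang}, which Lemma~\ref{lem:bounds} proves afresh.

\textbf{Direct Arguments.}
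The closest work in technique is that of Alacaoglu et al.~\cite[Lemma~1 and Section~4.2]{alacaoglu}. They solve the momentum recursion for the gradient and telescope inner products, which removes the extrapolated sequence from the nonconvex analysis of AMSGrad. Our cancellation is a version of theirs. Their coefficient is constant or follows a non-increasing schedule, so their results do not cover ACMo. Potentials containing the inner product of gradient and momentum appear in Gadat et al.~\cite{gadat}. Replacing a monotone random step size by its predecessor before taking expectations is familiar from AMSGrad~\cite{chen,zhou}. What we add is a monotone weight that lets these ideas handle a random, possibly increasing momentum coefficient in one inequality. Other recent simplifications also concern deterministic coefficients: the nonconvex results of~\cite{wang} use constant parameters, and the bound of~\cite{kondo} keeps a non-vanishing variance term at a fixed batch size.

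\textbf{Non-convergence Examples.}
Reddi et al.~\cite{reddi} used skewed gradients to make Adam fail; see~\cite{heilman} for a recent version. Proposition~\ref{prop:counter} applies the same kind of noise to a momentum coefficient.

\section{ACMo and Its Effective Step Size}
\label{sec:method}
This section specifies the algorithm and explains the idea of the proof.

\subsection{The Cap Acts on the Coefficient in Use}

\begin{algorithm}[H]
\caption{ACMo~\cite{huang} with the growth cap.}
\label{alg:acmo}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\vt_1\in\R^d$; deterministic sequences $\alpha_t>0$, $\beta_t\ge0$, $\delta_t>0$
\STATE $\vm_0=0$
\FOR{$t=1$ to $T$}
\STATE $\vg_t=\nabla f_{\sA_t}(\vt_t)$ and $\hat\beta_t=\beta_t\|\vg_t\|/(\|\vm_{t-1}\|+\delta_t)$
\STATE $b_t=\min\{\hat\beta_t,\sqrt{t/(t-1)}\;b_{t-1}\}$ if $t\ge2$, and $b_1=\hat\beta_1$
\STATE $\vm_t=\vg_t+b_t\vm_{t-1}$ and $\vt_{t+1}=\vt_t-\alpha_t\vm_t$
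\ENDFOR
\STATE {\bfseries Return:} $\vt_o$, where $o$ is drawn independently with $P(o=t)=\alpha_{t-1}/S_T$ for $2\le t\le T$
\end{algorithmic}
\end{algorithm}

Our convergence proofs use only two properties of the rule for $b_t$:
\begin{equation}
\label{eq:cap}
0\le b_t\le\hat\beta_t,\qquad \sqrt t\;b_{t+1}\le\sqrt{t+1}\;b_t .
\end{equation}
In~\cite{huang} the cap is written $\Psi(\hat\beta_t,\hat\beta_{t-1})$, and the symbol $\hat\beta_t$ serves for the coefficient both before and after capping. The proof there fixes the meaning. Its Lemma~A.6 takes $\hat\beta_t$ to be the multiplier of $\vm_{t-1}$, and its Lemma~B.3 invokes the second inequality of~\eqref{eq:cap} for that same sequence. Algorithm~\ref{alg:acmo} is thus the method analyzed there. Capping by the previous \emph{uncapped} value would make the theorem false (Proposition~\ref{prop:counter}). Also as in that proof, the problem is unconstrained, so the projection in the original pseudocode is the identity.

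\subsection{Monotone Effective Steps Absorb the Correlation}
One step lowers $f$ by about $\alpha_{t-1}p_{t-1}$, where $p_t=\langle\nabla f(\vt_t),\vm_t\rangle$. Up to a smoothness error, $p_t$ equals $\langle\nabla f(\vt_t),\vg_t\rangle+b_tp_{t-1}$. The two relations combine into a telescoping difference if the second is given a weight $\eta_t$ with
\begin{equation}
\label{eq:eta}
\alpha_{t-1}+b_t\eta_t=\eta_t,\qquad\text{that is,}\qquad \eta_t=\frac{\alpha_{t-1}}{1-b_t}.
\end{equation}
We call $\eta_t$ the effective step size. It depends on $\vg_t$, which blocks the use of unbiasedness. However, \emph{the cap forces $\eta_t\le\eta_{t-1}$}. Once $\eta_t$ multiplies a nonnegative quantity, we may replace it by $\eta_{t-1}$, which is known before $\vg_t$ is drawn. Adding a constant multiple of $\eta_t$ to the potential $f(\vt_t)-\eta_tp_t$ arranges this.

\section{Theoretical Results}
\label{sec:analysis}
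We state the assumptions of~\cite{huang}, then the theorem, and then its two complements. Complete proofs are in the appendices.

\begin{assumption}
\label{ass:smooth}
The objective $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.\footnote{This is the wording of the assumption in~\cite{huang}. The formula accompanying it carries subscripts on $f$ which, read literally, would force all the $\nabla f_i$ to coincide. We require nothing of that kind.}
\end{assumption}
\begin{assumption}
\label{ass:lower}
The infimum of $f$ is finite.
\end{assumption}
\begin{assumption}
\label{ass:noise}
For all $t$, $i$ and $\vt$,
\[
\E_t[\nabla f_{\sA_t}(\vt)]=\nabla f(\vt),\qquad
\|\nabla f_{\sA_t}(\vt)\|\le G,\qquad
\|\nabla f_i(\vt)-\nabla f(\vt)\|\le\sigma .
\]
\end{assumption}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:smooth}--\ref{ass:noise}, run Algorithm~\ref{alg:acmo} with $\delta_t\ge\sigma$, $\beta_t\le1/6$ and $\alpha_t=\alpha_0/\sqrt t$, where $0<\alpha_0\le1/L$. For every $T\ge2$,
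\[
\E\|\nabla f(\vt_o)\|^2\le\frac{C_0}{\sqrt T}+\frac{C_1\log T}{\sqrt T},
\qquad C_0=\frac{2\Delta}{\alpha_0}+20G^2,\quad C_1=9G^2 .
\]
\end{theorem}

The constants do not depend on $T$, $n$ or $d$. Since $1/50\le1/6$ and $3/(4L+1240)\le1/L$, this contains Theorem~4.1 of~\cite{huang}.

The statement there gives only a ceiling on $\alpha_t$, while its proof takes $\alpha_t=\alpha_0/\sqrt t$, and its final constants omit the term in $\Delta$. Some lower bound on the steps and some dependence on the initial point are both unavoidable. Indeed, $\|\vt_o-\vt_1\|\le2GS_T$ by Lemma~\ref{lem:bounds}, so on $f(\theta)=\sqrt{1+\theta^2}$ a distant start keeps $|f'(\theta_o)|$ near $1$. With the ceiling alone, the following bound holds.

\begin{proposition}
\label{prop:steps}
In Theorem~\ref{thm:main}, allow any deterministic step sizes $0<\alpha_t\le\alpha_0/\sqrt t$. Then
\[
\E\|\nabla f(\vt_o)\|^2\le\frac{\Delta+29\alpha_0G^2(1+\log T)}{S_T}.
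\]
\end{proposition}

Hence every such schedule with $S_T=\Omega(\sqrt T)$, monotone or not, has the same rate. The last result confirms the reading of the cap in Section~\ref{sec:method}.

\begin{proposition}
\label{prop:counter}
Change the cap in Algorithm~\ref{alg:acmo} to $b_t=\min\{\hat\beta_t,\sqrt{t/(t-1)}\,\hat\beta_{t-1}\}$. There are a one-dimensional problem satisfying Assumptions~\ref{ass:smooth}--\ref{ass:noise} and a constant $\delta\ge\sigma$ for which $\delta_t=\delta$, $\beta_t=1/50$ and $\alpha_t=3/((4L+1240)\sqrt t)$ give
\[
\liminf_{T\to\infty}\E|f'(\theta_o)|^2>0 .
\]
\end{proposition}

\section{Conclusion}
The growth cap of ACMo makes $\alpha_{t-1}/(1-b_t)$ non-increasing. With this quantity as a weight, the convergence theorem follows by summing one inequality along the actual iterates. Like the original theorem, our result concerns the capped method with small $\beta_t$. It makes no claim about the uncapped setting with $\beta_t=0.9$ used in the experiments of~\cite{huang}.

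\begin{thebibliography}{99}

\bibitem{huang}
X.~Huang, R.~Xu, H.~Zhou, Z.~Wang, Z.~Liu, and L.~Li.
ACMo: Angle-calibrated moment methods for stochastic optimization.
In \emph{AAAI}, 2021. arXiv:2006.07065.

\bibitem{ghadimi}
E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson.
Global convergence of the heavy-ball method for convex optimization.
In \emph{European Control Conference}, 2015.

\bibitem{liu}
Y.~Liu, Y.~Gao, and W.~Yin.
An improved analysis of stochastic gradient descent with momentum.
In \emph{NeurIPS}, 2020. arXiv:2007.07989.

\bibitem{chen}
X.~Chen, S.~Liu, R.~Sun, and M.~Hong.
On the convergence of a class of Adam-type algorithms for non-convex optimization.
In \emph{ICLR}, 2019. arXiv:1808.02941.

\bibitem{zhou}
D.~Zhou, J.~Chen, Y.~Cao, Z.~Yang, and Q.~Gu.
On the convergence of adaptive gradient methods for nonconvex optimization.
\emph{Transactions on Machine Learning Research}, 2024. arXiv:1808.05671.

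\bibitem{alacaoglu}
A.~Alacaoglu, Y.~Malitsky, P.~Mertikopoulos, and V.~Cevher.
A new regret analysis for Adam-type algorithms.
In \emph{ICML}, 2020. arXiv:2003.09729.

\bibitem{gadat}
S.~Gadat, F.~Panloup, and S.~Saadane.
Stochastic heavy ball.
\emph{Electronic Journal of Statistics}, 12(1):461--529, 2018.

\bibitem{wang}
Z.~Wang and A.~Yurtsever.
Generalized stochastic gradient descent with momentum methods for smooth optimization.
arXiv:2602.23444, 2026.

\bibitem{kondo}
Y.~Kondo and H.~Iiduka.
Accelerating SGDM via learning rate and batch size schedules: A Lyapunov-based analysis.
\emph{Transactions on Machine Learning Research}, 2026. arXiv:2508.03105.

\bibitem{reddi}
S.~J. Reddi, S.~Kale, and S.~Kumar.
On the convergence of Adam and beyond.
In \emph{ICLR}, 2018. arXiv:1904.09237.

\bibitem{heilman}
S.~Heilman and S.~Mohanty.
On the convergence of Adam, revisited.
arXiv:2607.03519, 2026.

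\end{thebibliography}

\newpage
\appendix
\section{An Elementary Lemma}

\begin{lemma}
\label{lem:bounds}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:noise}, let $\delta_t\ge\sigma$, $\beta_t\le1/6$ and $L\alpha_t\le1$ for all $t$. Then $\|\vm_t\|\le2G$ for $t\ge1$, and $b_t\le1/2$ for $t\ge2$.
\end{lemma}
\begin{proof}
Since $\|\vm_t-\vg_t\|\le\hat\beta_t\|\vm_{t-1}\|\le\beta_t\|\vg_t\|$, we have $\frac12\|\vg_t\|\le\|\vm_t\|\le2G$. Each $\vg_t$ is an average of vectors within $\sigma$ of $\nabla f(\vt_t)$. So for $t\ge2$,
\[
\|\vg_t\|\le\|\vg_{t-1}\|+2\sigma+L\alpha_{t-1}\|\vm_{t-1}\|\le3(\|\vm_{t-1}\|+\delta_t),
\]
and $b_t\le\hat\beta_t\le3\beta_t\le1/2$.
\end{proof}

\section{Proofs in Section~\ref{sec:analysis}}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
\emph{The weights are non-increasing.} Let $\eta_1=2\alpha_0$, and let $\eta_t=\alpha_{t-1}/(1-b_t)\in[\alpha_{t-1},2\alpha_{t-1}]$ for $t\ge2$. Then $\eta_2\le\eta_1$. For $t\ge2$, concavity gives $(1-b_t)\sqrt{t-1}+b_t\sqrt{t+1}\le\sqrt{t-1+2b_t}\le\sqrt t$. Together with~\eqref{eq:cap}, this yields
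\[
\frac{\alpha_0}{\eta_{t+1}}=\sqrt t-b_{t+1}\sqrt t\ \ge\ \sqrt t-b_t\sqrt{t+1}\ \ge\ (1-b_t)\sqrt{t-1}=\frac{\alpha_0}{\eta_t}.
\]

\emph{One step.} Put $p_t=\langle\nabla f(\vt_t),\vm_t\rangle$ and $q_t=\langle\nabla f(\vt_t),\vg_t\rangle$. Assumption~\ref{ass:noise} implies $\|\nabla f\|\le G$, so $|p_t|\le2G^2$ and $|q_t|\le G^2$. For $t\ge2$, smoothness and Lemma~\ref{lem:bounds} give
\begin{align}
f(\vt_t)&\le f(\vt_{t-1})-\alpha_{t-1}p_{t-1}+2LG^2\alpha_{t-1}^2,\label{eq:f}\\
p_t=q_t+b_t\langle\nabla f(\vt_t),\vm_{t-1}\rangle&\ge q_t+b_tp_{t-1}-2LG^2\alpha_{t-1}.\label{eq:p}
\end{align}
Define the potential $V_t=f(\vt_t)+\eta_t(3G^2-p_t)$. By \eqref{eq:f}, \eqref{eq:p} and $\alpha_{t-1}+b_t\eta_t=\eta_t$,
\begin{equation}
\label{eq:V}
\begin{split}
V_t&\le f(\vt_{t-1})+\eta_t\,(3G^2-p_{t-1}-q_t)+6LG^2\alpha_{t-1}^2\\
&\le V_{t-1}-\eta_{t-1}q_t+6LG^2\alpha_{t-1}^2 .
\end{split}
\end{equation}
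The second line holds because $3G^2-p_{t-1}-q_t\ge0$ and $\eta_t\le\eta_{t-1}$.

\emph{Summation.} Both $\vt_t$ and $\eta_{t-1}$ are determined before $\sA_t$ is drawn, and $\eta_{t-1}\ge\eta_t\ge\alpha_{t-1}$. Hence $\E_t[\eta_{t-1}q_t]\ge\alpha_{t-1}\|\nabla f(\vt_t)\|^2$. Also $V_T\ge\inf f$, and $V_1\le f(\vt_1)+8\alpha_0G^2$ because $p_1=q_1$. Taking expectations in~\eqref{eq:V} and summing, we get
\[
S_T\,\E\|\nabla f(\vt_o)\|^2=\sum_{t=2}^T\alpha_{t-1}\E\|\nabla f(\vt_t)\|^2
\le\Delta+8\alpha_0G^2+6LG^2\alpha_0^2(1+\log T).
\]
The theorem follows from $L\alpha_0\le1$ and $S_T\ge\alpha_0\sqrt{T-1}\ge\alpha_0\sqrt{T/2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:steps}}
\begin{proof}
Inequalities \eqref{eq:f} and~\eqref{eq:p} remain valid, and we only change the weights. Write $H=1+\log T$. Since $b_1$ occurs in neither inequality, let that symbol stand for $1/2$ in this proof. By~\eqref{eq:cap} and Lemma~\ref{lem:bounds}, $b_t-b_{t-1}\le1/(4(t-1))$ for $t\ge2$. The identity $|x|=2\max\{x,0\}-x$ then gives
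\[
\sum_{t=2}^T|b_t-b_{t-1}|\le H/2+b_1-b_T\le H .
\]
For $0\le b\le1/2$ let $W_t(b)=\sum_{k=0}^{T-t}\alpha_{t+k}b^k$. In place of~\eqref{eq:eta} we have $\alpha_{t-1}+bW_t(b)=W_{t-1}(b)$. Comparison with the geometric series gives $\alpha_t\le W_t\le2\alpha_0/\sqrt t$ and $0\le W_t'\le4\alpha_0$. By \eqref{eq:f}, \eqref{eq:p} and $L\alpha_0\le1$, the potential $U_t=f(\vt_t)-W_t(b_t)p_t$ satisfies
\begin{align*}
U_t&\le f(\vt_{t-1})-W_{t-1}(b_t)p_{t-1}-W_t(b_t)q_t+\frac{6\alpha_0G^2}{t-1}\\
&\le U_{t-1}-W_t(b_{t-1})q_t+12\alpha_0G^2|b_t-b_{t-1}|+\frac{6\alpha_0G^2}{t-1}.
\end{align*}
Now $\E_t[W_t(b_{t-1})q_t]\ge\alpha_t\|\nabla f(\vt_t)\|^2$ and $U_1-U_T\le\Delta+6\alpha_0G^2$. Sum over $2\le t\le T$ and add $\alpha_1\|\nabla f(\vt_1)\|^2\le\alpha_0G^2$ to obtain
\[
\sum_{t=1}^T\alpha_t\E\|\nabla f(\vt_t)\|^2\le\Delta+25\alpha_0G^2H .
\]
Finally, $\|\nabla f(\vt_{t+1})\|^2\le\|\nabla f(\vt_t)\|^2+4LG^2\alpha_t$. Passing to $\sum_{t<T}\alpha_t\E\|\nabla f(\vt_{t+1})\|^2=S_T\,\E\|\nabla f(\vt_o)\|^2$ therefore adds at most $4\alpha_0G^2H$.
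\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}
\begin{proof}
Take $f(\theta)=3\sqrt{1+\theta^2}$ and $f_i(\theta)=f(\theta)+z_i\theta$ with $(z_1,z_2,z_3)=(2,-1,-1)$. Start at $\theta_1=0$ and draw one index per step, uniformly and independently. The assumptions hold with $L=3$, $G=5$ and $\sigma=2$. Write $g_t=u_t+\xi_t$ with $u_t=f'(\theta_t)$. The $\xi_t$ are independent, and equal $2$ with probability $1/3$ and $-1$ otherwise.

\emph{The iterates are bounded.} We still have $|m_t-g_t|\le|g_t|/50$. So $m_t$ has the sign of $g_t$, $|m_t|\le6$, and each step has length less than $1$. If $|\theta_t|\ge1$, then $|u_t|>2$ and the step points toward $0$. Hence $|\theta_t|\le2$ for all $t$, and
\begin{equation}
\label{eq:bounded}
\sum_{t=2}^T\alpha_tm_t=\theta_2-\theta_{T+1}\le4 .
\end{equation}

\emph{The momentum term is biased.} Let $t\ge2$ and $\delta\ge2$; the implied constants below are absolute. We have $m_{t-1}=g_{t-1}+O(1/\delta)$, and $50\delta\hat\beta_s=|g_s|+O(1/\delta)$ for every $s\ge1$. The map $(x,y)\mapsto y\min\{|x|,|y|\}$ is Lipschitz on $[-5,5]^2$, so
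\[
50\delta\,b_tm_{t-1}=\xi_{t-1}\min\{|\xi_t|,|\xi_{t-1}|\}+O\bigl(|u_t|+|u_{t-1}|+1/t+1/\delta\bigr).
\]
The first term on the right has mean $4\cdot\frac19+2\cdot\frac29-\frac23=\frac29$. Fix $\delta$ so large that the $O(1/\delta)$ error is at most $1/9$. Since $\E g_t=\E u_t$, there are constants $c,K>0$ with
\[
\E m_t\ge c-K\bigl(\E|u_t|+\E|u_{t-1}|+1/t\bigr)\qquad(t\ge2).
\]
Multiply by $\alpha_t$ and sum over $2\le t\le T$. Using~\eqref{eq:bounded}, $u_1=0$ and the fact that $\alpha_t$ decreases, we find
\[
4\ge c\,(S_T-\alpha_1)-2KS_T\,\E|f'(\theta_o)|-K\sum_{t\ge2}\alpha_t/t .
\]
The last series converges and $S_T\to\infty$. Thus $\liminf_T\E|f'(\theta_o)|\ge c/(2K)$, and Jensen's inequality gives the claim.
\end{proof}

\end{document}
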